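# The Lasso Path Gives the Minimax Rate for Trend Changes in a Gaussian Panel with Arbitrary Spatial Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately a network of stations can measure the change in a seasonal trend. Each station has its own trend, with a known bound on the second derivative. The errors are Gaussian, with weak serial dependence and arbitrary spatial covariance. For every weighted combination of stations, a formula based on the population Lasso path gives the minimax error and the smallest detectable change, up to constants that do not depend on the number of stations or on the spatial covariance. In a serially independent strict factor model with known loadings, we characterise when a station can do as well as if the factors were observed. With bounded loadings it cannot, unless its own loading tends to zero. With isotropic Gaussian loadings, $N$ stations and $n\gg\log N$ years, the relative excess is of exact order $(\log N)^{-1/6}$. When distant years are independent, we also construct confidence intervals for unknown covariance, and show that their additive loss is unavoidable for $n\ll N\le e^n$.

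*Keywords:* Interactive fixed effects; Lasso; Minimax lower bound; Time trend

*JEL classification:* C14, C23, Q54

## 1 Introduction

Weather stations share much of their noise, so one hopes that a network can sharpen the trend estimate at each of its members. Gao, Linton & Peng (2022, hereafter GLP) study this situation through the model

$$y_{it}=m_{i0}(\tau_t)+\sum_{j=1}^J D_{jt}m_{ij}(\tau_t)+u_{it},\qquad u_{it}=\gamma_i^\top f_t+\varepsilon_{it}. \tag{1.1}$$

Here $i\le N$, $t\le T$, $\tau_t=t/T$, the $D_{jt}$ are seasonal dummies, and $f_t$ is a latent factor. They test whether a trend differs between two dates, both at single stations and on average. The limiting variance in their Theorem 2.1 contains no contribution from $f_t$. If this were attainable, a large panel would be as good as observing the factors. We determine how much of this gain any procedure can deliver. All references to GLP concern the June 2022 working paper.

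Suppose that each of the $J+1$ seasons is observed once a year for $n\ge40$ years, so that $T=(J+1)n$. Fix a season and collect its total trends in $\mu=(\mu_1,\dots,\mu_N)^\top$. Its observations are

$$Y_l=\mu(x_l)+U_l\in\mathbb R^N,\qquad l=1,\dots,n,$$

where the $x_l\in[0,1]$ have spacing $1/n$. We assume $\mu\in\mathcal M_N(L)$, meaning that each $\mu_i'$ is $L$-Lipschitz. The trends of the other seasons are free nuisance parameters, and procedures may use all $NT$ observations. For two years with $l_2-l_1\ge n/10$ and weights $c\ne0$, the target is

$$\theta=c^\top\nabla\mu,\qquad \nabla\mu=\mu(x_{l_2})-\mu(x_{l_1}). \tag{1.2}$$

We use two benchmarks, both computed with the error covariance known.

- $R$ is the minimax root mean squared error for $\theta$.
- $\Delta$ is the *smallest detectable change*. It is the infimum of the $\delta>0$ for which some test of $\theta\le0$ against $\theta\ge\delta$ has both error probabilities at most $\alpha$, uniformly over $\mathcal M_N(L)$. The level $\alpha\in(0,1/2)$ is fixed.

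We turn to earlier work. Ibragimov & Khas'minskii (1985), Donoho (1994) and Armstrong & Kolesár (2018) reduce such problems to a modulus of continuity. Armstrong, Kolesár & Kwon (2026) compute optimal weights by a penalised regression. Applied here, these results leave a convex program over all stations and dates, and do not say how its value depends on the network. Renormalisation (Donoho & Low 1992) gives the rate $n^{-2/5}$ for a fixed network, but not its dependence on $N$ or on the covariance.

The literature on systems of regressions, from Zellner (1962) to Welsh & Yee (2006) and Atak et al. (2011), analyses particular estimators. Covariate adjustment in regression discontinuity designs partials out auxiliary series with a single coefficient vector (Calonico et al. 2019; Armstrong & Kolesár 2018, Appendix B). Zhu (2019) and Armstrong, Weidner & Zeleneev (2022) study minimax and robust inference under interactive effects, for regressors that the factors cannot absorb. Time trends are the opposite case.

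The closest mathematical precedent is the trace method of Lions & Peetre (1964), from which we take the idea of decomposing a vector differently at each scale. Our quantity $\mathcal A^{3/5}$ below is equivalent to their interpolation norm with indices $(1/5,5/3)$ between the covariance norm and $\ell_1$ (see Bergh & Löfström 1976). Massart & Meynet (2010) relate the Lasso to interpolation spaces in a different problem.

We make three contributions, which to our knowledge are new.

1. We evaluate $R$ and $\Delta$ up to dimension-free constants, for every $N$, $c$ and spatial covariance, under Gaussian errors with weak serial dependence.
2. For serially independent strict factor models, we give a necessary and sufficient condition for the factors to be removable, and bound the cost of removing them. The bounds agree, including the constant, when the convex hull of the loadings is asymptotically a large ball. Under the fourth-moment condition of GLP, a nonzero mean loading and $N=o(n^2)$, the best possible rate for the station average is $N^{-1/20}n^{-2/5}$. Observed factors would give $(Nn)^{-2/5}$.
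3. We find the worst-case additive price of an unknown covariance. For fixed $L$, bounded variances and independent years, it is of order $\|c\|_1\{\log(N/n)/n^2\}^{2/5}$ when $Cn\le N\le e^{n/C}$.

Section 2 presents the method and the theory. Section 3 treats specific loading distributions, and Section 4 discusses the empirical design of GLP. Section 5 concludes. The proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, $e_i$ is a coordinate vector, and $z=\Phi^{-1}(1-\alpha)$. The constant $C$ may change between appearances. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when this holds in both directions.

## 2 Estimation Method and Theory

We first explain why the criterion of GLP does not settle the question.

**Remark 2.1.** In their notation, GLP minimise $\sum_i\|M_{\mathbb F}K_\tau(Y_i-\mathbb Z\beta_i)\|^2$. Take a minimiser, put $\widehat\gamma_i=\widehat{\mathbb F}^\top K_\tau(Y_i-\mathbb Z\widehat\beta_i)/T$, and let $A$ be any conformable matrix. The substitution

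$$\widehat\beta_i\mapsto\widehat\beta_i-A\widehat\gamma_i,\qquad \widehat{\mathbb F}\mapsto\widehat{\mathbb F}+K_\tau\mathbb ZA$$

leaves every residual unchanged. After renormalising the factors, we obtain another minimiser. So the criterion does not determine the trends.

Nor can a rule that uses only the kernel window have the limit in their Theorem 2.1. Take one factor, unit loadings, and independent standard normal $f_t$ and $\varepsilon_{it}$. In the reference season, let $\mu\equiv a(1,\frac12,\dots,\frac12)^\top$. The window mean of station 1 is sufficient for $a$, and has variance $\sim1/(nh)$ at an interior point with bandwidth $h$. An estimator that is asymptotically normal at every $a$ can beat the information bound only on a null set (Bahadur 1964). The variance stated by GLP is $0.6/(nh)$ for the Epanechnikov kernel.

Our estimator uses many bandwidths at once. Let $K=\lfloor\log_2(n/20)\rfloor$. For $p=1,2$, let $s_p\in\{-1,1\}$ point from $l_p$ towards the farther end of the sample. For $0\le k\le K$, define

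$$A_{p,k}=2^{-k}\sum_{0\le q<2^k}\big(2Y_{l_p+s_pq}-Y_{l_p+2s_pq}\big),\qquad A_k=A_{2,k}-A_{1,k}.$$

Thus $A_k$ estimates $\nabla\mu$ with a bandwidth of about $2^k$ years. Given $\mathbf b=(b_0,\dots,b_{K-1})$ with $b_k\in\mathbb R^N$, put $b_K=0$ and

$$\widehat\theta(\mathbf b)=c^\top A_K+\sum_{k<K}(c-b_k)^\top(A_k-A_{k+1}). \tag{2.1}$$

At scale $k$, the combination $b_k$ of stations cancels noise, and adds a bias proportional to $\|b_k\|_1$.

### 2.1 Minimax Theory

**Assumption 1.** The stacked errors $(u_1^\top,\dots,u_T^\top)^\top$ are centred Gaussian with covariance $V$. For some positive definite $\Sigma$ and some $\kappa\ge1$,
$$\kappa^{-1}I_T\otimes\Sigma\preceq V\preceq\kappa I_T\otimes\Sigma .$$

The constant $\kappa$ limits serial dependence only, and $\kappa=1$ means independence over time. Suppose that $f_t$ and $\varepsilon_t$ in (1.1) are independent stationary Gaussian processes whose spectral densities have eigenvalues bounded away from zero and infinity. Then the assumption holds, given $\Gamma=(\gamma_1,\dots,\gamma_N)^\top$, with $\Sigma=\Gamma\Gamma^\top+I_N$.

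For $\lambda\ge0$, let $b(\lambda)$ be the minimiser in the population Lasso problem

$$\Lambda(\lambda)=\min_{b\in\mathbb R^N}\big\{\|c-b\|_\Sigma^2+2\lambda\|b\|_1\big\}.$$

Let $r$ be the unique positive root of

$$nr^2=\|c\|_\Sigma^2+\sum_{q=1}^{n-1}\Lambda\Big(\frac{nLr}{q^3}\Big), \tag{2.2}$$

and define

$$\mathcal A=2\int_0^\infty\lambda^{-1/3}\|b(\lambda)\|_1\,d\lambda,\qquad r_\infty=L^{1/5}n^{-2/5}\mathcal A^{3/5}.$$

**Theorem 2.1.** *Under Assumption 1, for all $n\ge40$, $N\ge1$, $L>0$ and $c\neq0$,*

$$R\asymp\Delta\asymp r,$$

*with constants depending only on $\kappa$ and $\alpha$. The upper bounds are attained by (2.1) with $b_k=b(rL8^k/n^2)$. Moreover,*

$$\max\Big\{\frac{\|c\|_\Sigma}{\sqrt n},\ r_\infty-\frac{L\|c\|_1}{n^2}\Big\}\le r\le\frac{\|c\|_\Sigma}{\sqrt n}+r_\infty. \tag{2.3}$$

In the nonparametric range, the network therefore matters only through $\mathcal A$, a weighted area under the Lasso path. For example, $\Sigma=\operatorname{diag}(\sigma_k^2)$ gives $\mathcal A=\frac95\sum_k\sigma_k^{4/3}|c_k|^{5/3}$.

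### 2.2 Removal of the Factors

A comparison with observed factors needs exact constants, so we specialise the model.

**Assumption 2.**

1. The errors $u_t=\Gamma f_t+\varepsilon_t$ are independent over time, with $f_t\sim N(0,I_d)$ independent of $\varepsilon_t\sim N(0,\operatorname{diag}(\sigma_k^2))$. The $\sigma_k$ lie in a fixed compact subset of $(0,\infty)$.
2. $L$ is fixed and $n\to\infty$, while $N$, $d$ and the nonrandom matrix $\Gamma$ may depend on $n$.
3. Either $l_1=1$ for all $n$, or $\liminf l_1/n>0$. Either $l_2=n$ for all $n$, or $\limsup l_2/n<1$.

Write $\Delta_i$ for $\Delta$ when $c=e_i$, and $\overline\Delta$ when $c=(1/N,\dots,1/N)^\top$. Let $\Delta_i^\circ$ be the value of $\Delta_i$ when the factors are observed. By Lemma A.3,
$$\Delta_i^\circ\sim\nu\,\sigma_i^{4/5}L^{1/5}n^{-2/5},$$
where $\nu$ depends only on $\alpha$ and on which cases of Assumption 2.3 hold. Put

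$$\eta_i=\min_b\big\{\|\gamma_i-\Gamma^\top b\|+\|b\|_1\big\},\qquad \mathcal H=\operatorname{conv}\{\pm\gamma_1,\dots,\pm\gamma_N\},\qquad\bar\gamma=\frac1N\sum_k\gamma_k,$$

and let $\mathcal B$ be the unit ball of $\mathbb R^d$.

**Theorem 2.2.** *Let Assumption 2 hold.*

1. *If $\|\gamma_i\|=O(1)$, then $\Delta_i/\Delta_i^\circ\to1$ if and only if $\eta_i\to0$.*
2. *Let $G\to\infty$ with $G=o(\sqrt n\wedge N)$. Consider, for $\|\gamma_i\|\asymp1$ and for $\|\bar\gamma\|\asymp1$ respectively, the relations*
$$\frac{\Delta_i}{\Delta_i^\circ}-1=\Big(\frac35+o(1)\Big)\frac{\|\gamma_i\|^{5/3}}{\sigma_i^{4/3}}\,G^{-1/3}, \tag{2.4}$$
$$\overline\Delta=(\nu+o(1))\,\|\bar\gamma\|\,L^{1/5}G^{-1/5}n^{-2/5}. \tag{2.5}$$
*They hold with "$\ge$" if $\mathcal H\subseteq G\mathcal B$, and with "$\le$" if $\mathcal H\supseteq G\mathcal B$.*

So the factors can be removed exactly when $\gamma_i$ is close to a vanishing multiple of the hull $\mathcal H$. The usual strength condition on $\Gamma^\top\Gamma/N$ plays no role. A smooth movement of the factor can pass for a movement of all the trends, until it violates the curvature bound at the most exposed station. The extreme loadings therefore decide the answer.

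### 2.3 Inference with Unknown Covariance

We now take only $L$ and $\kappa$ as known.

**Assumption 3.** $U_l$ and $U_{l'}$ are independent whenever $|l-l'|>n/20$.

Fix $a_0=a_0(\kappa)\in(0,1)$ with $a_0\{3+\log(48\kappa/a_0)\}\le1/200$. Put $\ell=\log(e+N/n)$ and $s=\lfloor a_0n/\ell\rfloor$. The procedure is as follows.

(i) Choose $n_0=\lfloor n/10\rfloor$ disjoint triples of consecutive years, all more than $n/20$ years from those used in (2.1). This is possible because at least $3n/5$ years remain, in at most three runs. For each triple, form $(Y_{l-1}-2Y_l+Y_{l+1})/\sqrt6$. Let $\widehat\Sigma$ be the average outer product of these vectors, and let $\widehat\rho^2=\max_k\widehat\Sigma_{kk}$.

(ii) Define
$$\mathcal N(v)=4\sqrt\kappa\,\big(\|v\|_{\widehat\Sigma}+\widehat\epsilon\,\|v\|_1\big),\qquad\widehat\epsilon=\frac{2L}{n^2}+\frac{\widehat\rho\,\mathbb I(N>s)}{\sqrt{s-1}}.$$

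(iii) Let $\widehat{\mathbf b}$ be the minimum-norm minimiser of the convex function
$$H(\mathbf b)=30\sqrt\kappa\,\Phi^{-1}\Big(1-\frac\alpha2\Big)\Big\{\sum_{k\le K}2^{-k}\mathcal N(c-b_k)^2\Big\}^{1/2}+\frac{4L}{n^2}\sum_{k<K}4^k\|b_k\|_1 .$$
Report the interval $\widehat\theta(\widehat{\mathbf b})\pm H(\widehat{\mathbf b})$.

Write
$$\rho^2=\max_k\Sigma_{kk},\qquad \Pi=\|c\|_1L^{1/5}\big(\rho^2\ell/n^2\big)^{2/5}.$$

**Theorem 2.3.** *Let Assumptions 1 and 3 hold, with $s\ge2$ and $Ln^{-3/2}\le\rho\le L\sqrt n$. For a constant $C=C(\kappa,\alpha)$ and every $\mu\in\mathcal M_N(L)$:*

1. *the interval covers $\theta$ with probability at least $1-\alpha-Ce^{-n/C}$;*
2. *$H(\widehat{\mathbf b})\le C(r+\Pi)$ with probability at least $1-Ce^{-n/C}$.*

*If $N\le a_0n/2$, then $\Pi$ may be replaced by $L\|c\|_1/n^2$.*

No factor structure or sparsity is needed. Suppose that $L$ is fixed, $\|c\|_1\le1$, $\|c\|_\Sigma\gtrsim1$ and $\rho^2\ell=O(n^{3/4})$. Then $\Pi\lesssim n^{-1/2}\lesssim r$, so the known-covariance rate is attained. In general, however, $\Pi$ cannot be reduced, whatever multiple of $r$ is allowed.

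**Theorem 2.4.** *Fix $J$, $L$, $\rho$ and $B\ge1$. There are positive constants $a_B$ and $C_B$ such that the following holds for $n\ge C_B$, $C_Bn\le N\le e^n$ and every $c\ne0$. For every estimator $\widetilde\theta$, there are $\mu\in\mathcal M_N(L)$ and $\Sigma\succ0$ with $\max_k\Sigma_{kk}=\rho^2$ such that, under independent $N(0,\Sigma)$ errors,*

$$\Pr\big(|\widetilde\theta-\theta|\ge Br+a_B\Pi\big)\ge\tfrac14 .$$

*Here $r$ is computed from this $\Sigma$.*

### 2.4 Further Discussions

Station-specific curvature bounds $L_k$ are covered by Theorem 2.1 after dividing series $k$ by $L_k$. The lower bounds also hold for twice continuously differentiable trends, the class used by GLP, since mollification does not increase the Lipschitz constant of a derivative.

The results have three limitations. The exact constants in Theorem 2.2 are for known loadings, and Theorem 2.3 recovers rates only. The numerical constants in Section 2.3 are conservative. Finally, $L$ must be supplied, as is already necessary for honest intervals with one series (Armstrong & Kolesár 2018).

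## 3 Examples

In place of simulations, we evaluate the benchmarks for three kinds of loadings.

**Corollary 3.1.** *Let Assumption 2 hold, with $N\to\infty$ and $\|\gamma_i\|\asymp\|\bar\gamma\|\asymp1$.*

1. *If $\max_k\|\gamma_k\|=O(1)$, then $\liminf\Delta_i/\Delta_i^\circ>1$ and $\overline\Delta\asymp n^{-2/5}$.*
2. *Let $d$ and $i$ be fixed, and let $\log N=o(n)$. For almost every sequence of independent $N(\gamma_0,I_d)$ loadings with $\gamma_0\ne0$, (2.4) and (2.5) hold as equalities with $G=\sqrt{2\log N}$.*
3. *If $\sum_k\|\gamma_k\|^4=O(N)$ and $N=o(n^2)$, then*
$$\Delta_i/\Delta_i^\circ-1\gtrsim N^{-1/12},\qquad\overline\Delta\gtrsim N^{-1/20}n^{-2/5}.$$
*Both orders are attained when $d=1$, one station other than $i$ has loading $N^{1/4}$, and all others have loading 1.*

Part 2 is the loading distribution in the simulations of GLP. The oracle benchmark is reached in the limit, but extremely slowly. With $\|\gamma_i\|=\sigma_i=1$, the leading term $\frac35(2\log N)^{-1/6}$ falls to 10% only at $\log N=23{,}328$.

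Part 3 gives the most that their Assumption 1.3(b) allows. That assumption implies $\sum_k\|\gamma_k\|^4=O_P(N)$. The extremal example satisfies it if the exceptional station is drawn at random.

## 4 Implications for the Empirical Study

GLP standardise each of their 37 series. Equal error variances have a strong consequence.

**Corollary 4.1.** *Let Assumption 1 hold with $\kappa=1$, and let $|\Sigma_{ki}|\le\Sigma_{ii}$ for all $k$. Then the smallest detectable change for $c=e_i$ is exactly the same as when only station $i$ is observed.*

The condition holds for every correlation matrix. Hence, with serially independent errors of equal variance and a common curvature bound, the other stations cannot improve the minimax test at all. A gain requires unequal ratios of noise to curvature, or a restriction linking the trends.

## 5 Conclusion

For Gaussian panels with station-specific smooth trends, the value of the cross-section is given, up to constants, by the population Lasso path. In factor models this value is governed by the extreme loadings, and under standard moment conditions it grows very slowly with $N$. When distant years are independent, a multiscale procedure attains the rate without knowing the covariance, up to an additive term that is unavoidable in wide panels.

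## Appendix

Appendix A.1 states the preliminary lemmas, and Appendix A.2 contains all proofs.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$. Call $g\in\mathcal M_N(L)$ *feasible* if $\sum_l\|g(x_l)\|^2_{\Sigma^{-1}}\le z^2$. Define

$$\omega(c)=2\sup_{g\text{ feasible}}c^\top\nabla g,\qquad w(\sigma,L')=2\sup\Big\{\nabla\psi:\psi\in\mathcal M_1(L'),\ \sum_l\psi(x_l)^2\le z^2\sigma^2\Big\}.$$

The function $w$ is nondecreasing, concave and homogeneous of degree one in $(\sigma,L')$. Applying the Cauchy–Schwarz inequality to $(c-b)^\top g$ and $b^\top g$ gives, for every $b$,

$$\omega(c)\le w(\|c-b\|_\Sigma,L\|c-b\|_1)+w(\|b\|_\Sigma,L\|b\|_1). \tag{A.1}$$

### A.1 Preliminary Lemmas

Lemmas A.1 and A.3 are versions of the modulus and renormalisation arguments cited in Section 1. Lemma A.4 uses the transfer principle of Oliveira (2013), which rests on Maurey's sampling argument. The second-moment calculation in Lemma A.5 is of the kind used by Cai & Guo (2017) and Reeves et al. (2019).

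**Lemma A.1.** *Under Assumption 1, $\Delta\ge\omega(c)/\sqrt\kappa$ and $R\ge\frac12\sqrt{\alpha/\kappa}\,\omega(c)$. If $\kappa=1$, then $\Delta=\omega(c)$.*

**Lemma A.2.** *Under Assumption 1, for nonrandom $\mathbf b$ and $\mu\in\mathcal M_N(L)$,*

$$|E\widehat\theta(\mathbf b)-\theta|\le\frac{4L}{n^2}\sum_{k<K}4^k\|b_k\|_1,\qquad\operatorname{Var}\widehat\theta(\mathbf b)\le900\kappa\sum_{k\le K}2^{-k}\|c-b_k\|_\Sigma^2 .$$

**Lemma A.3.** *Under Assumption 2.3, there is $\nu\in(0,\infty)$ with the following property. Put $W=\nu\sigma^{4/5}L'^{1/5}n^{-2/5}$. For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $n\ge40$ and $\sigma,L'\ge0$,*

$$|w(\sigma,L')-W|\le\epsilon W+C_\epsilon(\sigma n^{-1/2}+L'n^{-2}).$$

**Lemma A.4.** *Let Assumption 1 hold with $s\ge2$, and let $v_0,\dots,v_K$ be nonrandom. With probability at least $1-Ce^{-n/C}$:*

- *$\|v\|_\Sigma\le\mathcal N(v)$ for all $v\in\mathbb R^N$;*
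- *$\widehat\rho\le C\rho+Ln^{-2}$;*
- *$\mathcal N(v_k)\le C(\|v_k\|_\Sigma+\widehat\epsilon\|v_k\|_1)$ for all $k\le K$.*

**Lemma A.5.** *Let $0<v<1$ and $N\ge64T/v^2$. Put*
$$s_0=\Big\lceil\frac{2T\log(1+1/v)}{\log(N/T)}\Big\rceil,\qquad M=\Big\lfloor\frac N{2s_0}\Big\rfloor .$$
*Let $\beta\in\mathbb R^{s_0M}$ consist of $s_0$ independent blocks of length $M$, each with a single nonzero entry $s_0^{-1/2}$ at a uniform position. Let $X\in\mathbb R^{T\times s_0M}$ and $\xi\in\mathbb R^T$ have independent standard normal entries, independent of $\beta$. Put $Z_t=X\beta+\sqrt t\,\xi$. Then, for all $a\in\mathbb R^T$, the total variation distance between the laws of $(X,Z_{2v})$ and $(X,Z_{2v}+a)$ is at most $\|a\|/\sqrt2$.*

### A.2 Proofs

**Proof of Lemma A.1.** Let $g$ be feasible with $c^\top\nabla g>0$, and set the trends of the other seasons to zero. The means generated by $\pm g/\sqrt\kappa$ are at Mahalanobis distance at most $2z$. So the error probabilities of any test between them sum to at least $2\alpha$.

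Under one of these means, any estimator therefore errs by at least $c^\top\nabla g/\sqrt\kappa$ with probability at least $\alpha$. This proves the bound on $R$. Adding a common affine function moves the two values of $\theta$ to $0$ and $2c^\top\nabla g/\sqrt\kappa$. Shrinking $g$ slightly makes the sum of the errors exceed $2\alpha$. This proves the bound on $\Delta$.

Now let $\kappa=1$ and $\delta>\omega(c)$. The null and alternative means of $(Y_l)$ form two convex sets. Points from different sets are more than $2z$ apart, since otherwise half the difference of their trends would be feasible. The open $z$-neighbourhoods of the two sets are thus disjoint and convex. A separating hyperplane gives a test with both errors at most $\alpha$. ∎

**Proof of Lemma A.2.** We have $|\mu_i(x)-2\mu_i(x+t)+\mu_i(x+2t)|\le Lt^2$. Hence $\|EA_k-\nabla\mu\|_\infty\le\frac23L4^k/n^2$, and $EA_0=\nabla\mu$. The bias bound follows from
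$$\widehat\theta(\mathbf b)=c^\top A_0-\sum_{k<K}b_k^\top(A_k-A_{k+1}).$$

For $t_k\ge0$ and a positive integer $M$,

$$\sum_{q\ge0}\Big(\sum_kt_k\mathbb I(q<M2^k)\Big)^2=M\sum_{k,k'}2^{-|k-k'|/2}(2^{k/2}t_k)(2^{k'/2}t_{k'})\le6M\sum_k2^kt_k^2, \tag{A.2}$$

because $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. In the part of (2.1) belonging to $l_p$, the weight vector on $Y_{l_p+s_pq}$ has $\Sigma$-norm at most
$$\sum_{k\le K}3\cdot2^{-k}\|c-b_k\|_\Sigma\,\mathbb I(q<4\cdot2^k).$$
By Assumption 1 and (A.2), that part has variance at most $216\kappa\sum_k2^{-k}\|c-b_k\|_\Sigma^2$. Adding the two standard deviations gives the result. ∎

**Proof of Theorem 2.1.** The function $\Lambda$ is concave and nondecreasing, with $0\le\Lambda(\lambda)\le\|c\|_\Sigma^2\wedge2\lambda\|c\|_1$. So the right side of (2.2), divided by $r^2$, decreases continuously and strictly from $\infty$ to $0$. Thus $r$ is well defined.

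The Lasso optimality condition is $\Sigma(c-b(\lambda))\in\lambda\,\partial\|b(\lambda)\|_1$. It gives

$$\|\Sigma(c-b(\lambda))\|_\infty\le\lambda,\qquad c^\top\Sigma(c-b(\lambda))=\|c-b(\lambda)\|_\Sigma^2+\lambda\|b(\lambda)\|_1\ge\tfrac12\Lambda(\lambda). \tag{A.3}$$

*Step 1: a dyadic form of (2.2).* For $k<K$, put $\lambda_k=rL8^k/n^2$ and $b_k=b(\lambda_k)$. Define

$$S=\sum_{k<K}2^{-k}\Lambda(\lambda_k)+2^{-K}\|c\|_\Sigma^2 .$$

Let $F(x)=\Lambda(nLr/x^3)$ and $F(0)=\|c\|^2_\Sigma$. Then $F$ is nonincreasing, $F(x/2)\le8F(x)$ by concavity, and $F(n2^{-k})=\Lambda(\lambda_k)$. Therefore

$$nr^2=\sum_{q=0}^{n-1}F(q)\asymp F(0)+\int_0^nF,\qquad\int_{n2^{-k-1}}^{n2^{-k}}F\asymp n2^{-k}\Lambda(\lambda_k).$$

Since $20\le n2^{-K}<40$, we obtain $S\asymp r^2$ with absolute constants.

*Step 2: upper bounds.* By Lemma A.2, the standard deviation of $\widehat\theta(\mathbf b)$ is at most $30\sqrt{\kappa S}$. Its absolute bias is at most
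$$\frac4r\sum_{k<K}2^{-k}\lambda_k\|b_k\|_1\le\frac{2S}r.$$
Hence $R\lesssim r$. The test that rejects when $\widehat\theta(\mathbf b)>2S/r+30z\sqrt{\kappa S}$ shows that $\Delta\lesssim r$.

*Step 3: lower bounds.* For $k\le K$, put $v_k=2^{-k}\Sigma(c-b_k)/r$, and let

$$g(x)=\sum_{k<K}v_k\,\phi\Big(\frac{n(x-x_{l_2})}{2^k}\Big)+v_K\,\frac{x-x_{l_1}}{x_{l_2}-x_{l_1}}.$$

The second derivative of the $k$th bump vanishes outside $\{2^{k-1}<n|x-x_{l_2}|<2^k\}$. These sets are disjoint, so (A.3) gives

$$\|g''(x)\|_\infty\le C\max_{k<K}n^28^{-k}\lambda_k/r=CL .$$

Next, $\|g(x_l)\|_{\Sigma^{-1}}\le10\sum_{k\le K}\|v_k\|_{\Sigma^{-1}}\mathbb I(|l-l_2|<40\cdot2^k)$. By (A.2),

$$\sum_l\|g(x_l)\|^2_{\Sigma^{-1}}\le\frac C{r^2}\sum_{k\le K}2^{-k}\|c-b_k\|_\Sigma^2\le\frac{CS}{r^2}\le C .$$

So a constant multiple of $g$ is feasible. All the bumps vanish at $x_{l_1}$, and (A.3) gives $c^\top\nabla g=\sum_kc^\top v_k\ge S/(2r)$. Thus $\omega(c)\gtrsim r$, and Lemma A.1 applies.

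*Step 4: proof of (2.3).* Since $2\|b(\lambda)\|_1$ is a supergradient of $\Lambda$, we have $\Lambda(\lambda)=2\int_0^\lambda\|b(t)\|_1dt$. By Fubini's theorem,

$$\int_0^\infty F=(nLr)^{1/3}\mathcal A=nr^{1/3}r_\infty^{5/3}.$$

With $a=\|c\|_\Sigma/\sqrt n$, it follows that $1\le(a/r)^2+(r_\infty/r)^{5/3}$. This forces $r\le a+r_\infty$. Clearly $r\ge a$. Finally, $\int_0^nF\le nr^2$ and $\int_n^\infty F\le rL\|c\|_1/n$, so

$$r_\infty^{5/3}\le r^{2/3}\big(r+L\|c\|_1/n^2\big)\le\big(r+L\|c\|_1/n^2\big)^{5/3}.\qquad∎$$

For $N=\kappa=1$, Theorem 2.1 and Lemma A.1 give

$$\sigma^{4/5}L'^{1/5}n^{-2/5}-L'n^{-2}\lesssim w(\sigma,L')\lesssim\sigma^{4/5}L'^{1/5}n^{-2/5}+\sigma n^{-1/2}. \tag{A.4}$$

**Proof of Lemma A.3.** The case $\sigma L'=0$ follows from (A.4) and monotonicity. Otherwise put $h=(\sigma^2/(nL'^2))^{1/5}$. Then
$$W=\nu L'h^2,\qquad\sigma n^{-1/2}=L'h^{5/2},\qquad L'n^{-2}=L'h^2/(nh)^2 .$$
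By (A.4), the claim holds when $h$ is bounded below or $nh$ is bounded above. It remains to show that $w/(L'h^2)\to\nu$ when $h\to0$ and $nh\to\infty$.

Let $I_p$ be the appropriate half-line if $l_p$ is an end of the sample, and let $I_p=\mathbb R$ otherwise. Define $\nu=2\sup\{\chi_2(0)-\chi_1(0)\}$, over functions $\chi_p$ on $I_p$ with 1-Lipschitz derivatives and $\int\chi_1^2+\int\chi_2^2\le z^2$. On each unit interval, such a function is within $1/2$ of a tangent line, whose coefficients are controlled by the $L^2$ bound. So $\chi_p$ and $\chi_p'$ are uniformly bounded, and $0<\nu<\infty$.

For $\psi$ admissible in the definition of $w$, write $\psi(x_{l_p}+ht)=L'h^2\chi_p(t)$. On any fixed compact set, and for small $h$, the Riemann sums of $\chi_1^2$ and $\chi_2^2$ with mesh $1/(nh)$ total at most $z^2$. The tangent argument again gives local bounds. By the Arzelà–Ascoli theorem, subsequences converge locally uniformly to a pair admissible for $\nu$. Hence $\limsup w/(L'h^2)\le\nu$.

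Conversely, multiply an admissible pair by $(1-\epsilon)\phi(t/t_0)$. For large $t_0$, the derivatives remain 1-Lipschitz. The supports are now compact and the $L^2$ constraint is strict. Rescale the pair, extending it linearly beyond an end of the sample if needed. The resulting $\psi$ is eventually admissible, so $\liminf w/(L'h^2)\ge\nu$. ∎

**Proof of Theorem 2.2.** Here $\Delta=\omega(c)$ and $\Delta_i^\circ=w(\sigma_i,L)$. Write $\Sigma=PP^\top$ with $P=(\Gamma,\operatorname{diag}(\sigma_k))$, and note that $\|Pv\|_{\Sigma^{-1}}\le\|v\|$. For $\|u\|\le1$ and scalar functions $\psi$ and $\varphi$, the function $g=e_i\psi+\Gamma u\varphi$ therefore satisfies
$$\|g(x)\|^2_{\Sigma^{-1}}\le\psi(x)^2/\sigma_i^2+\varphi(x)^2 .$$

Let $0\le y\le1$ and $\gamma_i^\top u\ge0$. Let $L_1,L_2\ge0$ satisfy $L_1+L_2\gamma_i^\top u\le L$ and $L_2\|\Gamma u\|_\infty\le L$. Then

$$\Delta_i\ge w\big(\sigma_i\sqrt{1-y^2},L_1\big)+\gamma_i^\top u\;w(y,L_2). \tag{A.5}$$

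In particular, $\Delta_i\ge\Delta_i^\circ$. Taking $\psi=0$ and $u=\bar\gamma/\|\bar\gamma\|$ gives

$$\overline\Delta\ge\|\bar\gamma\|\,w\big(1,L/\max_k\|\gamma_k\|\big). \tag{A.6}$$

(1). Suppose $\eta_i\to0$, and let $b$ attain $\eta_i$. Then $\|e_i-b\|_\Sigma\le\sigma_i+C\eta_i$, $\|b\|_\Sigma=O(1)$ and $\|b\|_1\le\eta_i$. By (A.1) and (A.4),

$$\Delta_i\le(1+C\eta_i)\Delta_i^\circ+O\big(\eta_i^{1/5}n^{-2/5}+n^{-1/2}\big)=(1+o(1))\Delta_i^\circ .$$

For the converse, the minimax theorem gives

$$\eta_i=\max\{\gamma_i^\top u:\|u\|\le1,\ \|\Gamma u\|_\infty\le1\}. \tag{A.7}$$

Fix $t\in(0,1)$. Use a maximiser in (A.5), with $y=\sqrt t$, $L_1=(1-t)L$ and $L_2=tL$. By Lemma A.3,

$$\Delta_i/\Delta_i^\circ\ge1-t+\eta_i\sigma_i^{-4/5}t^{3/5}-o(1).$$

If $\eta_i$ is bounded away from zero along a subsequence, a small $t$ keeps this ratio bounded away from one.

(2). Put $\delta=\|\gamma_i\|/G$ and

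$$\Psi=\sup_{0\le y\le1}\big\{w(\sigma_i\sqrt{1-y^2},L)+w(y\|\gamma_i\|,\delta L)\big\}\big/\Delta_i^\circ .$$

If $\mathcal H\subseteq G\mathcal B$, apply (A.5) with $u=\gamma_i/\|\gamma_i\|$, $L_1=(1-\delta)L$ and $L_2=L/G$. By homogeneity, $\Delta_i/\Delta_i^\circ\ge(1-\delta)\Psi$.

If $\mathcal H\supseteq G\mathcal B$, there is $b$ with $\Gamma^\top b=\gamma_i$ and $\|b\|_1\le\delta$. The $N\times2$ matrix $Q=(e_i-b,b)$ satisfies
$$Q^\top\Sigma Q=\operatorname{diag}(\sigma_i^2,\|\gamma_i\|^2)+O(\delta),\qquad Q(Q^\top\Sigma Q)^{-1}Q^\top\preceq\Sigma^{-1}.$$
For feasible $g$ and a large enough $C$, the pair $(\psi,\varphi)^\top=Q^\top g/(1+C\delta)$ therefore satisfies

$$\psi\in\mathcal M_1(L),\qquad\varphi\in\mathcal M_1(\delta L),\qquad\sum_l\Big\{\frac{\psi(x_l)^2}{\sigma_i^2}+\frac{\varphi(x_l)^2}{\|\gamma_i\|^2}\Big\}\le z^2 .$$

Since $g_i=(1+C\delta)(\psi+\varphi)$, we get $\Delta_i/\Delta_i^\circ\le(1+C\delta)\Psi$.

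We now evaluate $\Psi$. By Lemma A.3, the concave functions $t\mapsto w(t\sigma_i,L)/\Delta_i^\circ$ converge pointwise to $t^{4/5}$. Their supergradients at 1, and their chord slopes on intervals shrinking to 1, thus converge to $4/5$. Consequently,

$$w(\sigma_i\sqrt{1-y^2},L)/\Delta_i^\circ\le1-(\tfrac25+o(1))y^2$$

uniformly in $y\in[0,1]$, and the same relation holds with equality along any sequence $y\to0$.

Put $\zeta=(\|\gamma_i\|/\sigma_i)^{4/5}\delta^{1/5}$. For any $\epsilon>0$ and large $n$, Lemma A.3 gives

$$\Big|\frac{w(y\|\gamma_i\|,\delta L)}{\Delta_i^\circ}-\zeta y^{4/5}\Big|\le\epsilon\zeta y^{4/5}+C_\epsilon(yn^{-1/10}+\delta)\le\epsilon\zeta y^{4/5}+\epsilon y^2+C'_\epsilon(n^{-1/5}+\delta).$$

Because $\zeta^{5/3}\asymp G^{-1/3}$, we have $n^{-1/5}+\delta=o(\zeta^{5/3})$. The maximum of $\zeta y^{4/5}-\frac25y^2$ is $\frac35\zeta^{5/3}$, attained at $y=\zeta^{5/6}\to0$. Letting $\epsilon\downarrow0$ gives $\Psi=1+(\frac35+o(1))\zeta^{5/3}$. This proves both directions of (2.4).

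For (2.5), Lemma A.3 and $G=o(\sqrt n)$ give $w(1,L/G)\sim\nu(L/G)^{1/5}n^{-2/5}$. The lower bound now follows from (A.6). For the upper bound, choose $b$ with $\Gamma^\top b=\bar\gamma$ and $\|b\|_1\le\|\bar\gamma\|/G$. Then
$$\|b\|_\Sigma=\|\bar\gamma\|+o(1),\qquad\|c-b\|_\Sigma=O(N^{-1/2}+G^{-1})=O(G^{-1/2}).$$
By (A.1) and (A.4),

$$\overline\Delta\le(1+o(1))\|\bar\gamma\|\,w(1,L/G)+O(G^{-2/5}n^{-2/5}+n^{-1/2}),$$

and the last term is negligible. ∎

**Proof of Lemma A.4.** Let $\widetilde\Sigma$ and $\widetilde\rho$ be computed from $U_l$ in place of $Y_l$. The curvature bound gives

$$\big|\|v\|_{\widehat\Sigma}-\|v\|_{\widetilde\Sigma}\big|\le Ln^{-2}\|v\|_1,\qquad|\widehat\rho-\widetilde\rho|\le Ln^{-2}. \tag{A.8}$$

The differencing weights are orthonormal. So, for fixed $v$ with $\|v\|_\Sigma=1$, the variable $n_0\|v\|^2_{\widetilde\Sigma}$ lies stochastically between $\chi^2_{n_0}/\kappa$ and $\kappa\chi^2_{n_0}$. Chernoff's bound gives

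$$\frac1{2\sqrt\kappa}\le\|v\|_{\widetilde\Sigma}\le2\sqrt\kappa \tag{A.9}$$

with probability at least $1-2e^{-n_0/4}\ge1-2e^{-n/80}$.

In the $\Sigma$-norm, take a $1/(16\kappa)$-net of the unit sphere of each coordinate subspace of dimension $s\wedge N$. The total number of points is at most $(48\kappa)^s$ if $N\le s$, and at most $(48e\kappa N/s)^s$ otherwise. In both cases its logarithm is at most
$$a_0n\{3+\log(48\kappa/a_0)\}\le n/200 .$$
With the stated probability, (A.9) thus holds on all the nets and at the normalised $v_k$. Approximation by net points then gives

$$\frac{\|v\|_\Sigma}{4\sqrt\kappa}\le\|v\|_{\widetilde\Sigma}\le4\sqrt\kappa\|v\|_\Sigma\quad\text{for all $s$-sparse }v .$$

With (A.8), this proves the last two claims, and the first claim when $N\le s$.

For $N>s$, put $Q=\widetilde\Sigma-\Sigma/(16\kappa)$ and take $v\neq0$. Let $\bar v$ be the average of $s$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_k)e_k$ with probability $|v_k|/\|v\|_1$, where $v_k$ now denotes a coordinate of $v$. Since $\bar v$ is $s$-sparse,

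$$0\le E\,\bar v^\top Q\bar v\le(1-1/s)\,v^\top Qv+\widetilde\rho^{\,2}\|v\|_1^2/s .$$

Thus $\|v\|_\Sigma\le4\sqrt\kappa\{\|v\|_{\widetilde\Sigma}+\widetilde\rho\|v\|_1/\sqrt{s-1}\}$. By (A.8), this is at most $\mathcal N(v)$. ∎

**Proof of Theorem 2.3.** By Assumption 3 and joint normality, the data in step (i) are independent of $A_0,\dots,A_K$. Condition on these data. On the event of Lemma A.4, Lemma A.2 shows that $H(\widehat{\mathbf b})$ is at least the absolute bias plus $\Phi^{-1}(1-\alpha/2)$ standard deviations. This proves coverage.

For the length, put $\epsilon_*=\rho\sqrt{\ell/n}$. The hypotheses give $Ln^{-2}\le\epsilon_*\le L\sqrt n$, so $q_*=(\epsilon_*n^2/L)^{2/5}$ lies in $[1,n]$. For $k<K$, set $b_k'=c$ if $2^k<q_*$, and $b_k'=b(\lambda_k)$ otherwise. Since $\Lambda(\lambda)\le2\lambda\|c\|_1$, we have $\|b_k'\|_1\le\|c\|_1$.

Apply Lemma A.4 with $v_k=c-b_k'$. On its event $\widehat\epsilon\lesssim\epsilon_*$, and Steps 1 and 2 of the proof of Theorem 2.1 give

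$$H(\widehat{\mathbf b})\le H(\mathbf b')\lesssim r+\|c\|_1\big(\epsilon_*q_*^{-1/2}+Ln^{-2}q_*^2\big)=r+2\|c\|_1L^{1/5}\epsilon_*^{4/5}n^{-2/5}=r+2\Pi .$$

If $N\le a_0n/2$, then $N\le s$, and the same argument applies with $\epsilon_*=Ln^{-2}$. ∎

**Proof of Lemma A.5.** Let $D(t)$ be the Kullback–Leibler divergence of the law of $(X,Z_t)$ from $P_0=\operatorname{Law}(X)\otimes N(0,(1+t)I_T)$. Since $E\|Z_t\|^2=T(1+t)$, the differential entropy of $Z_t$ given $X$ is

$$\mathcal E(t)=\tfrac T2\log\{2\pi e(1+t)\}-D(t).$$

*Step 1: a bound on $D(v)$.* Given $\beta$, each row of $(X,Z_v/\sqrt{1+v})$ has covariance $I+E_\beta$. The matrix $E_\beta$ has zero diagonal blocks and off-diagonal block $\beta/\sqrt{1+v}$, so its spectral norm is below one. For one row, the $P_0$-expectation of the product of the likelihood ratios at $\beta$ and $\beta'$ is

$$\det(I-E_\beta E_{\beta'})^{-1/2}=\Big(1-\frac{\beta^\top\beta'}{1+v}\Big)^{-1}\le(1+1/v)^{\beta^\top\beta'}.$$

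The inequality uses the convexity of $x\mapsto-\log(1-x/(1+v))$ on $[0,1]$. For independent copies, $s_0\beta^\top\beta'$ is binomial with parameters $(s_0,1/M)$. By Jensen's inequality,

$$D(v)\le\log E(1+1/v)^{T\beta^\top\beta'}\le\frac{s_0}M(1+1/v)^{T/s_0}.$$

The definitions give $s_0\le T$, $M\ge N/(4T)$ and $(1+1/v)^{T/s_0}\le\sqrt{N/T}$. Hence $D(v)\le4T\sqrt{T/N}\le Tv/2$.

*Step 2: from entropy to shifts.* Given $X$, the law of $Z_t$ is a finite Gaussian mixture. Let $\mathcal I_t(X)$ be its Fisher information matrix for location. De Bruijn's identity (Stam 1959) states that $\mathcal E'(t)=\frac12E\operatorname{tr}\mathcal I_t$. Adding independent noise cannot increase Fisher information. Therefore

$$\frac v2E\operatorname{tr}\mathcal I_{2v}\le\mathcal E(2v)-\mathcal E(v)\le\frac T2\log\frac{1+2v}{1+v}+D(v)\le Tv .$$

For orthogonal $O$, we have $\mathcal I_t(OX)=O\mathcal I_t(X)O^\top$, and $OX$ has the law of $X$. So $E\mathcal I_{2v}$ is a multiple of the identity, and $E\mathcal I_{2v}\preceq2I_T$.

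Let $p_X$ be the conditional density of $Z_{2v}$. Integrating the gradient of $\sqrt{p_X}$ along a segment and using the Cauchy–Schwarz inequality gives

$$E\int\big(\sqrt{p_X(y-a)}-\sqrt{p_X(y)}\big)^2dy\le\tfrac14a^\top(E\mathcal I_{2v})a\le\tfrac12\|a\|^2 .$$

The total variation distance is at most the square root of the left side. ∎

**Proof of Theorem 2.4.** By homogeneity, assume $\|c\|_1=1$. Let $v\le1/4$ be a small constant, chosen below. Take $C_B$ large enough that $N\ge64T/v^4$. Put

$$\sigma=v\rho\sqrt{\log(N/T)/T}\le v\rho,\qquad Q=\sigma^{4/5}L^{1/5}n^{-2/5}.$$

Let $\mathcal S$ contain the $\lceil N/2\rceil$ stations with the largest $|c_k|$. Then
$$c_*:=\sum_{k\in\mathcal S}|c_k|\ge\tfrac12,\qquad\sum_{k\notin\mathcal S}c_k^2\le1/N .$$

*The covariances.* Give the stations outside $\mathcal S$ independent $N(0,\rho^2)$ errors. Let $s_0M$ of them form $\rho X$, in the notation of Lemma A.5. Give station $k\in\mathcal S$ the error series $\operatorname{sgn}(c_k)\sigma Z_{2v}$ plus independent $N(0,v^2\sigma^2)$ noise. For each $\beta$, the errors are then independent over time, with $\Sigma\succ0$ and $\max_k\Sigma_{kk}=\rho^2$.

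*Known $\beta$.* Let $b=c_*\sigma\beta/\rho$, padded with zeros. Then

$$\|b\|_\Sigma\le\sigma,\qquad\|b\|_1^2\le v^2\{2\log(1+1/v)+1\}\le3v,$$
$$\|c-b\|_\Sigma\le\sigma\sqrt{2v}+v\sigma+\rho/\sqrt N\le4\sigma\sqrt v .$$

By Theorem 2.1, Lemma A.1, (A.1) and (A.4), every $\beta$ satisfies

$$r\le C(v^{1/10}Q+\sigma n^{-1/2})\le2Cv^{1/10}Q \tag{A.10}$$

for large $n$. The constant $C$ does not depend on $v$.

*Unknown $\beta$.* For fixed $v$, $Q$ is at least a constant multiple of $n^{-4/5}$. By (A.4), for large $n$ there is $\psi\in\mathcal M_1(L)$ with
$$\sum_l\psi(x_l)^2\le\sigma^2/4,\qquad\nabla\psi\ge Q/C_1,$$
where $C_1$ does not depend on $v$. Compare $\mu=0$ with $\mu_k=\operatorname{sgn}(c_k)\psi\,\mathbb I(k\in\mathcal S)$, keeping the other seasons at zero. The two values of $\theta$ differ by at least $Q/(2C_1)$.

Draw $\beta$ as in Lemma A.5. Under the two hypotheses, the whole panel is the same randomised function of $(X,Z_{2v})$ and of $(X,Z_{2v}+a)$ respectively, with $\|a\|\le1/2$. The two mixtures are thus within total variation distance $1/2$. So for some $\beta$ and one of the two trends,
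$$\Pr\{|\widetilde\theta-\theta|\ge Q/(4C_1)\}\ge\tfrac14 .$$

Choose $v$ so small that (A.10) gives $Br\le Q/(8C_1)$. Since $T=(J+1)n$ and $\log(N/T)\asymp\ell$, we also have $Q/(8C_1)\ge a_B\Pi$ for some $a_B>0$. ∎

**Proof of Corollary 3.1.** (1). By (A.7), $\eta_i\ge\|\gamma_i\|/(1\vee\max_k\|\gamma_k\|)$. Applying Theorem 2.2.1 along subsequences gives the first claim. The second follows from (A.6), (A.4), and (A.1) with $b=0$.

(2). For each fixed $u$, $\max_{k\le N}|u^\top\gamma_k|/\sqrt{2\log N}\to\|u\|$ almost surely. These functions of $u$ are convex, so convergence on a countable dense set implies uniform convergence on the unit sphere. They are the support functions of $\mathcal H/G$. Hence
$$(1-o(1))G\mathcal B\subseteq\mathcal H\subseteq(1+o(1))G\mathcal B,$$
and both directions of Theorem 2.2.2 apply.

(3). The moment bound gives $\mathcal H\subseteq CN^{1/4}\mathcal B$. In the example, $\mathcal H=N^{1/4}\mathcal B$. Apply Theorem 2.2.2. ∎

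**Proof of Corollary 4.1.** By (A.1), $\omega(e_i)\le w(\Sigma_{ii}^{1/2},L)$. Conversely, let $\psi$ be admissible for $w(\Sigma_{ii}^{1/2},L)$, and put $g=\Sigma e_i\psi/\Sigma_{ii}$. Then $g\in\mathcal M_N(L)$, $g_i=\psi$ and $\|g(x)\|^2_{\Sigma^{-1}}=\psi(x)^2/\Sigma_{ii}$. So $g$ is feasible and equality holds. Lemma A.1 completes the proof. ∎
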